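# A Short Proof of the Impossibility Theorem for Feature Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilodeau, Jaques, Koh and Kim showed that no test based on a complete and linear feature attribution method beats random guessing, in the worst case, at telling two local model behaviours apart. We prove their theorem in a few lines. Adding a multiple of the distance to the neighbourhood of interest leaves a model unchanged there and shifts the attribution of a single feature. A suitable multiple cancels that attribution, whatever it was, so we never need to compute it. The proof uses no lemmas or case analysis, and it extends to groups of features.

## 1 Introduction

Attribution scores are often read as statements about what a model would do if its input changed slightly. The main theorem of Bilodeau et al. [1] shows that this reading has no worst-case guarantee for methods that are *complete* and *linear*, a class that includes SHAP [2] and Integrated Gradients [3]. Given any two behaviours near an example, a sufficiently rich model class contains a model of each kind with the same attribution.

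The proof in [1] is the only one we know. It constructs a model by cases, expands its expectation in truncated moments of the baseline, and obtains an equation in two slopes. It then determines which slope can be solved for.

In this work, we replace that calculation with a subtraction. We compare two models that differ by a multiple of one nonnegative function. Linearity says that their attributions differ for only one feature, and completeness says by how much. The local behaviour drops out of the comparison. The idea of tuning a slope outside the neighbourhood is due to [1]; our contribution is the shorter argument, which is given in full in Section 3.3. Groups of features are treated in Appendix A.

## 2 Problem Framework

We use the framework of [1], and cite its results by their numbers in the arXiv version.

### 2.1 Testing Local Model Behaviour

Let $\mathcal F$ be a class of models $f:\mathcal X\to\mathbb R^q$, where $\mathcal X\subseteq\mathbb R^p$. Fix an example $x\in\mathcal X$ and a *baseline* $\mu$, which is a probability measure on $\mathcal X$. A *feature attribution method* returns a matrix $\Phi(f,\mu,x)\in\mathbb R^{p\times q}$, with one row for each feature.

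A user sees this matrix and must decide between a null hypothesis $\mathcal F^{(0)}\subseteq\mathcal F$ and an alternate hypothesis $\mathcal F^{(1)}\subseteq\mathcal F$. A *test* is any function $h:\mathbb R^{p\times q}\to[0,1]$, giving the probability of rejecting the null. Its *specificity* and *sensitivity* are

$$
\mathrm{Spec}(h)=\inf_{f\in\mathcal F^{(0)}}\big[1-h(\Phi(f,\mu,x))\big],
\qquad
\mathrm{Sens}(h)=\inf_{f\in\mathcal F^{(1)}}h(\Phi(f,\mu,x)).
$$

A constant test has $\mathrm{Spec}(h)=1-\mathrm{Sens}(h)$. This is the benchmark of *random guessing*.

### 2.2 Notation

We abbreviate $\Phi(f,\mu,x)$ to $\Phi(f)$ and write $\Phi(f)_\ell$ for its row $\ell$. Expectations are over $X\sim\mu$, and $\mu_\ell$ is the law of $X_\ell$. For a feature $j$ and a radius $\delta>0$, let $I=[x_j-\delta,x_j+\delta]$. The point $(x_{-j},t)$ is $x$ with its $j$th coordinate replaced by $t$. As in [1], it is understood to lie in $\mathcal X$ for $t\in I$.

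## 3 The Impossibility Theorem

The theorem concerns two properties of a method. They are imposed in [1] for all baselines and examples, and we need them only for the fixed $\mu$ and $x$.

**Definition 3.1 (Complete).** $\Phi$ is *complete* if, for every $f\in\mathcal F$,

$$
\sum_{\ell=1}^p\Phi(f)_\ell=f(x)-\mathbb E f(X).
$$

In particular, the expectation exists and is finite.

**Definition 3.2 (Linear).** $\Phi$ is *linear* if, whenever $f\in\mathcal F$ has the form $f(z)=\sum_{\ell=1}^p u_\ell(z_\ell)$,

$$
\Phi(f)_\ell=\Phi(u_\ell,\mu_\ell,x_\ell)\qquad\text{for every }\ell.
$$

The right side is the method applied to a one-feature model. We use only that it is determined by its three arguments. We do not assume that $f\mapsto\Phi(f)$ is a linear map.

### 3.1 Assumptions on the Baseline and the Model

The first assumption says that the baseline sometimes leaves the neighbourhood.

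**Assumption 1.** $\mu_j(I)<1$.

This is weaker than Assumption 1 of [1], which asks for positive mass on $(x_j^{\mathrm L},x_j^{\mathrm R})\setminus I$, for some interval $(x_j^{\mathrm L},x_j^{\mathrm R})\supseteq I$ of attainable feature values.

The second assumption is Assumption 2 of [1]. It says that the class can continue a local behaviour $g:I\to\mathbb R^q$ in a piecewise linear way. A function is *$m$-piecewise linear* on a set if it is continuous there, and $m$ convex polyhedra divide the set into pieces on which it is affine.

**Assumption 2 (for $g$).** Let $\mathcal B=\{z\in\mathcal X:z_j\in I\}$. The class $\mathcal F$ contains every function that equals $g(z_j)$ on $\mathcal B$ and is $2$-piecewise linear on $\mathcal X\setminus\mathcal B$.

### 3.2 Main Result

**Theorem 3.3** ([1, Theorem 3.3])**.** *Fix $x$, $\mu$, $j$, $\delta$ and behaviours $g^{(0)},g^{(1)}:I\to\mathbb R^q$. Suppose that Assumption 1 holds and that Assumption 2 holds for both behaviours. For $b\in\{0,1\}$, let*

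$$
\mathcal F^{(b)}=\big\{f\in\mathcal F:\ f(x_{-j},t)=g^{(b)}(t)\text{ for all }t\in I\big\}.
$$

*Then, for every complete and linear $\Phi$ and every test $h$,*

$$
\mathrm{Spec}(h)\le 1-\mathrm{Sens}(h).
$$

Enlarging the hypotheses can only lower the two infima. The bound therefore passes to any broader question, such as whether the model increases or decreases in feature $j$, whose two answers contain $\mathcal F^{(0)}$ and $\mathcal F^{(1)}$.

### 3.3 Proof of Theorem 3.3

Let $\pi(t)$ be the point of $I$ nearest to $t$, and let $d(t)=|t-\pi(t)|$. Fix $b\in\{0,1\}$, and for $a\in\mathbb R^q$ set

$$
f_a(z)=g^{(b)}(\pi(z_j))+a\,d(z_j).
$$

This equals $g^{(b)}(z_j)$ on $\mathcal B$ and is affine on each of the two sides of $\mathcal B$. By Assumption 2, $f_a\in\mathcal F^{(b)}$.

Since $f_a$ depends only on $z_j$, linearity gives $\Phi(f_a)_\ell=\Phi(0,\mu_\ell,x_\ell)$ for $\ell\ne j$. These rows depend on neither $a$ nor $b$. Subtracting the completeness identity for $f_0$ from that for $f_a$, and using $d(x_j)=0$, therefore leaves

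$$
\Phi(f_a)_j=\Phi(f_0)_j-a\,\mathbb E\,d(X_j).\tag{3.1}
$$

Here $\mathbb E\,d(X_j)$ is finite because every $f_a$ is integrable, and positive by Assumption 1. So some $a$ makes row $j$ zero.

The resulting matrix $A$ is the same for $b=0$ and $b=1$. Hence $\mathrm{Spec}(h)\le 1-h(A)\le 1-\mathrm{Sens}(h)$. $\qquad\blacksquare$

### 3.4 Comparison with the Original Proof

The argument above removes three steps from the proof in [1, Appendix B].

1. **The construction by cases.** The original model has four cases and two slopes for each output coordinate, and uses the auxiliary endpoints $x_j^{\mathrm L},x_j^{\mathrm R}$. Ours is one formula with one parameter.
2. **The moment calculation.** The original proof evaluates the attribution region by region. In (3.1), everything involving the behaviour stays inside $\Phi(f_0)_j$, which is never evaluated.
3. **The choice of side.** The original proof compares two truncated moments to find a slope with a nonzero coefficient. We need only that a nonnegative function, positive with positive probability, has positive mean.

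It is also easier to see that our models belong to $\mathcal F$. Those of [1] are set to zero outside $(x_j^{\mathrm L},x_j^{\mathrm R})$, which can create jumps and more pieces than Assumption 2 provides. Ours need only two pieces outside $\mathcal B$, and they are continuous everywhere when the behaviour is.

**Remark 3.4 (Prescribed attributions).** By (3.1), row $j$ takes any given value $\phi$ at $a=(\Phi(f_0)_j-\phi)/\mathbb E\,d(X_j)$. Suppose that completeness is also imposed on one-feature models, as it is in the proofs of [1]. Then $\Phi(f_0)_j=f_0(x)-\mathbb E f_0(X)$, so the same $a$ works for all methods. This recovers Theorem 3.4 of [1], the technical result from which the main theorem is deduced there.

## 4 Related Literature

The closest work is Bilodeau et al. [1]. The theorem, the framework, the use of a free slope outside the neighbourhood, and the final step from two models with equal attributions to the bound on tests are all theirs.

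Anders et al. [4] manipulate the gradient explanations of a logistic regression by adding to its score multiples of functions that vanish on the data. Frye et al. [5] make a related observation about Shapley values. Our perturbation is the same device, with the neighbourhood $\mathcal B$ in place of the data manifold. Our use of linearity in Section 3.3 is a weak form of the familiar dummy axiom, called Sensitivity(b) in [3].

Other impossibility theorems concern different questions. Fokkema et al. [6] show that attributions cannot always be both robust and useful for recourse. Günther et al. [7] show that several local explanation methods are uninformative on function classes of unbounded complexity. Caraker et al. [8] study the stability of feature rankings under collinearity. Our proofs use none of these results.

## 5 Conclusion

The impossibility theorem follows from the single identity (3.1). The distance to the neighbourhood vanishes where the user is looking and has positive mean under the baseline. Adding a multiple of it therefore moves the attribution freely while the local behaviour stays fixed.

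## Appendix A: Groups of Features

Theorem B.3 of [1] extends the main theorem to a set $S$ of features. Our argument extends in the same way. The richness assumption printed for that theorem is too weak to imply it (Section A.3), so we state the assumption that its proof actually uses, in a more general form.

### A.1 Generalized Assumption

For $j\in S$, let $I_j=[x_j-\delta_j,x_j+\delta_j]$, with nearest-point map $\pi_j$ and distance function $d_j$. A behaviour is now a family $g=(g_j:I_j\to\mathbb R^q)_{j\in S}$.

**Assumption A.1 (for $g$).** For each $j\in S$, there are an extension $\bar g_j:\mathbb R\to\mathbb R^q$ of $g_j$ and a measurable $r_j:\mathbb R\to[0,\infty)$, with $r_j=0$ on $I_j$ and $\mu_j(r_j>0)>0$, such that $\mathcal F$ contains

$$
f_a(z)=\sum_{j\in S}\big[\bar g_j(z_j)+a_j\,r_j(z_j)\big]
\qquad\text{for all }a=(a_j)_{j\in S}\in(\mathbb R^q)^S.
$$

Suppose that the baseline condition of [1] holds for each $j\in S$. Then Assumption A.1 holds in each of the following situations.

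- **The class contains the models of Section 3.3, summed over $j\in S$.** Take $\bar g_j=g_j\circ\pi_j$ and $r_j=d_j$.
- **The class contains the models constructed in [1, Section B.3].** These are exactly the $f_a$ obtained from $g_j\circ\pi_j$ and from $d_j$ kept on one side of $I_j$ that has positive mass, with both functions set to zero outside $(x_j^{\mathrm L},x_j^{\mathrm R})$.
- **The $g_j$ are affine, and Assumption B.2 of [1] holds as printed with $m=2^{|S|}$.** That assumption puts in $\mathcal F$ every continuous function that has the given local behaviour and is $m$-piecewise linear elsewhere. Extend $g_j$ affinely, and let $r_j$ be $d_j$ on a side of $I_j$ with positive mass and zero elsewhere. Each $f_a$ is then continuous, with at most $2^{|S|}$ affine pieces.

### A.2 Main Result for Groups

**Theorem A.2.** *Suppose that Assumption A.1 holds for $g^{(0)}$ and for $g^{(1)}$. Let $\mathcal F^{(b)}$ consist of the $f\in\mathcal F$ such that $f(z)=\sum_{j\in S}g_j^{(b)}(z_j)$ whenever $z_j\in I_j$ for all $j\in S$ and $z_\ell=x_\ell$ for all $\ell\notin S$. Then $\mathrm{Spec}(h)\le1-\mathrm{Sens}(h)$ for every complete and linear $\Phi$ and every test $h$.*

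*Proof.* Fix $b$, and let $f_a\in\mathcal F^{(b)}$ be the models that Assumption A.1 gives for $g^{(b)}$. By linearity, row $\ell\notin S$ of $\Phi(f_a)$ is $\Phi(0,\mu_\ell,x_\ell)$, and row $j\in S$ depends on $a$ only through $a_j$.

To find row $j$, we may therefore set the other entries of $a$ to zero. Then $\Phi(f_a)$ and $\Phi(f_0)$ agree outside row $j$, and completeness gives

$$
\Phi(f_a)_j=\Phi(f_0)_j-a_j\,\mathbb E\,r_j(X_j),
$$

with $0<\mathbb E\,r_j(X_j)<\infty$ as before. Choosing $a_j=\Phi(f_0)_j/\mathbb E\,r_j(X_j)$ for every $j\in S$ makes all rows in $S$ zero. The resulting matrix $A$ does not depend on $b$, so $\mathrm{Spec}(h)\le1-h(A)\le1-\mathrm{Sens}(h)$. $\qquad\blacksquare$

### A.3 Why the Assumption Is Restated

For $|S|\ge2$ and nonlinear behaviours, Assumption B.2 of [1] can be vacuous, and the conclusion can then fail. Take $\mathcal X=[-2,2]^2$, $S=\{1,2\}$, $x=0$ and $\delta_1=\delta_2=1$. Let $\mu$ be the point mass at $(3/2,3/2)$, and let $g_j^{(0)}(t)=t^2$ and $g_j^{(1)}(t)=-t^2$.

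No continuous function equals $\pm(z_1^2+z_2^2)$ on $[-1,1]^2$ and has finitely many affine pieces outside it. Otherwise, by continuity at the edge $z_1=1$, finitely many lines would cover an arc of a parabola. The printed assumption thus holds for every class, including $\mathcal F=\{\pm(z_1^2+z_2^2)\}$.

The baseline condition also holds. Yet any complete method, such as SHAP, gives these two models attributions that sum to $\mp9/2$. Testing the sign of the sum achieves $\mathrm{Spec}=\mathrm{Sens}=1$. This example does not affect the main theorem, which Section 3.3 proves under its original hypotheses.
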